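# OBSERVATION NOISE CAN BE WORSE THAN SAMPLING NOISE: SHARP LIMITS FOR BASIS PURSUIT WITH GAUSSIAN SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise may corrupt a sparse signal before it is randomly projected (observation noise) or afterwards (sampling noise). Reeves and Gastpar gave bounds and simulations suggesting that ℓ₁ reconstruction suffers less from the first kind. We determine the extent of this advantage for real Gaussian matrices, Gaussian noise of equal power, signals of bounded power, and a sampling rate ρ ∈ (0,1), as the dimension grows. With the best constraint radius in each model, the ratio of observation-noise to sampling-noise distortion lies between 1−ρ and 1+ρ. Both constants are sharp at every ρ. The first is approached at high SNR near the ℓ₁ recovery threshold. The second is approached for very sparse signals, so the suggested ordering reverses. For a family of very sparse signals, no permutation-invariant convex penalty added to the Euclidean residual avoids this loss. For least squares over a polyhedral cone, an exact finite-dimensional identity places the reversal where the fit uses half as many degrees of freedom as there are samples.

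***Index Terms***— compressed sensing, noise folding, ℓ₁-minimization, intrinsic volumes, Gaussian comparison

## 1. INTRODUCTION

A sparse vector in $\mathbb R^n$ can be stably reconstructed from $m<n$ noisy random projections by Basis Pursuit, which minimizes the $\ell_1$ norm subject to a bound on the residual [2]. Motivated by sensor networks, Reeves and Gastpar [1] asked whether it matters where the noise enters. For the optimal linear estimator with known support, they found observation noise to be milder than sampling noise when $m<n$. For Basis Pursuit, they supported the same conclusion with a comparison of upper bounds, a heuristic formula, and simulations.

Later work on noise folding [3, 4] showed that the two models are nearly equivalent when $m\ll n$. For $m$ proportional to $n$, the exact distortion of $\ell_1$ methods under sampling noise is known from message passing [5, 6] and Gaussian comparison [7, 8], including uniformly in the tuning parameter [9]. Whitening the observation noise produces a matrix with orthonormal rows, whose high-SNR advantage was computed in [10].

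This paper compares the actual distortions of the unwhitened program studied in [1]. One rule underlies the results. If the estimate has $pn$ degrees of freedom and $\rho=m/n$, then observation noise of variance $\sigma^2$ acts like sampling noise of variance
$$(1+\rho-2p)\,\sigma^2 .$$

In Section 2, we prove an exact version of this rule for least squares over a polyhedral cone.

In Section 3, we treat all radii of Basis Pursuit simultaneously and obtain the sharp constants $1-\rho$ and $1+\rho$. The scalar equation we use is the one that [5, 6] predict if the noisy signal is regarded as the unknown. However, the theorems of [6, 9] assume positive sampling noise. Without it, the usual comparison problem loses strong convexity in one direction. We show that the observation noise restores the missing curvature, for every convex penalty.

In Section 4, we prove that changing the penalty cannot remove the factor $1+\rho$, as long as the penalty is convex and permutation invariant. The reduction of such a class to denoising follows an idea that Celentano and Montanari [11] used for sampling noise.

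### 1.1. Sampling Model

A deterministic signal $x\in\mathbb R^n$ is sampled as
$$y=\Phi(x+w_o)+w_s. \tag{1}$$
The $m\times n$ matrix $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries and $m<n$. The vectors $w_o\sim\mathcal N(0,\sigma_o^2I)$ and $w_s\sim\mathcal N(0,\sigma_s^2I)$ are independent of each other and of $\Phi$. We put $\sigma^2=\sigma_o^2+\sigma_s^2>0$. On a distortion, the subscript $o$ means that $\sigma_s=0$, and the subscript $s$ means that $\sigma_o=0$.

Basis Pursuit with radius $\epsilon\ge0$ is the program
$$\min\|x'\|_1\quad\text{s.t.}\quad\|y-\Phi x'\|\le\epsilon. \tag{2}$$
The *error* of an estimate $\hat x$ is $\|\hat x-x\|^2/n$. Let $D$ be the infimum of the error over all radii and all solutions of (2). A lower bound on $D$ therefore covers every rule for choosing the radius, even one that knows $x$.

In asymptotic statements, the noise variances are fixed, $\|x\|^2/n$ is bounded, and $\rho=m/n$ tends to a limit in $(0,1)$, also written $\rho$. The abbreviation w.h.p. means with probability at least $1-Ce^{-cn}$. The letter $N$ denotes a standard Gaussian scalar or vector, and $Q(\alpha)=P(N>\alpha)$.

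## 2. LEAST SQUARES OVER A CONE

We first suppose that the estimate is confined to $x+\mathcal C$, where $\mathcal C$ is a polyhedral cone. The vector $\hat h=\hat x-x$ then minimizes $\|e-\Phi h\|$ over $\mathcal C$, with $e=\Phi w_o+w_s$. Known support corresponds to a subspace. Unknown support corresponds to the cone of directions in which $\|\cdot\|_1$ does not increase at $x$.

Let $L$ be a subspace of dimension $j\le m-2$, and split $\Phi$ and $w_o$ along $L$ and $L^\perp$. The least squares solution on $L$ is
$$h_L=w_{o,L}+\Phi_L^{+}(\Phi_{L^\perp}w_{o,L^\perp}+w_s).$$
The vector in parentheses is centered, is independent of $(\Phi_L,w_{o,L})$, and has covariance $((1-j/n)\sigma_o^2+\sigma_s^2)I$. Since $E\operatorname{tr}(\Phi_L^T\Phi_L)^{-1}=nj/(m-j-1)$, we obtain
$$E\|h_L\|^2=\frac{j}{m-j-1}\Big[n\sigma_s^2+(n+m-2j-1)\sigma_o^2\Big]. \tag{3}$$

To pass from subspaces to cones, we adapt the decomposition into faces that underlies the conic Steiner formula [13].

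**Definition 1.** *The intrinsic volume $v_j(\mathcal C)$ is the probability that the Euclidean projection of $N$ onto $\mathcal C$ lies in the relative interior of a $j$-dimensional face.*

**Theorem 1.** *For $j<m$, let $\mathcal A_j$ be the event that the minimal residual is positive and a minimizer lies in the relative interior of a $j$-dimensional face of $\mathcal C$. Then $P(\mathcal A_j)=v_j(\mathcal C)$, whatever the noise variances. Given $\mathcal A_j$, the minimizer is almost surely unique, and $\|\hat h\|$ has the law of $\|h_L\|$ for a fixed $j$-dimensional subspace $L$. In particular, if $1\le j\le m-2$ and $v_j(\mathcal C)>0$, then*
$$\frac{E_o[\|\hat h\|^2\mid\mathcal A_j]}{E_s[\|\hat h\|^2\mid\mathcal A_j]}=1+\frac{m-2j-1}{n}. \tag{4}$$

*Proof.* Fix a $j$-dimensional face $F$ with span $L$. Its normal cone $F^\diamond$ is full-dimensional in $L^\perp$. Put $u_L=\Phi^T(e-\Phi h_L)\in L^\perp$. Almost surely $\Phi$ is injective on $L$ and $u_L\ne0$. By the optimality conditions, a minimizer lies in the relative interior of $F$ exactly when
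$$h_L\in\operatorname{relint}F,\qquad u_L\in F^\diamond. \tag{5}$$

Let $U$ be an orthogonal matrix that preserves $L$. The substitution $(\Phi,w_o)\mapsto(\Phi U^T,Uw_o)$ preserves the joint law, fixes $e$, and sends $(h_L,u_L)$ to $(Uh_L,Uu_L)$. Since $U$ can act separately on $L$ and $L^\perp$, the directions of $h_L$ and $u_L$ are uniform, independent of each other, and jointly independent of $\|h_L\|$. Thus (5) is independent of $\|h_L\|$. Its probability is the product of the solid angles of $F$ and $F^\diamond$, which is the contribution of $F$ to $v_j(\mathcal C)$.

On (5), $u_L$ almost surely lies in the relative interior of $F^\diamond$. Any minimizer $h$ has $\Phi h=\Phi h_L$, so $\langle u_L,h\rangle=0$. This forces $h\in F$, and then $h=h_L$. The events (5) for different faces are therefore almost surely disjoint. Summing over faces and using (3) completes the proof. □

The two kinds of noise are equally harmful exactly when $m=2j+1$. With more samples, observation noise is worse.

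The cause is the choice of residual norm. If $\sigma_s=0$ and we multiply $y$ and $\Phi$ by $(\Phi\Phi^T)^{-1/2}$, the same invariance argument applies. The mean of an inverse matrix beta variable then replaces (3) by $\sigma^2j(n-j-1)/(m-j-1)$. The ratio (4) becomes $1-(j+1)/n$, which is always below one and agrees with the asymptotic result of [10].

## 3. RECOVERY BY BASIS PURSUIT

We now consider (2) at an arbitrary SNR. The answer is expressed through soft thresholding at level $\theta$, denoted $\eta_\theta$.

**Definition 2.** *For $\alpha\in[0,\infty]$ and $\tau>0$, let*
$$R=\frac1nE\|\eta_{\alpha\tau}(x+\tau N)-x\|^2,\qquad p=\frac1n\sum_iP(|x_i+\tau N|>\alpha\tau).$$
*The pair $(\alpha,\tau)$ is feasible if $p\le\rho$ and*
$$\rho\tau^2\ge R+\sigma_s^2+(1+\rho-2p)\sigma_o^2. \tag{6}$$
*It is tight if it is feasible with equality in (6). Let $D^*$ be the infimum of $R$ over feasible pairs.*

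We will also use
$$m_0(\alpha)=E(|N|-\alpha)_+^2=2Q(\alpha)-\alpha E(|N|-\alpha)_+ .$$
This function decreases from $1$ to $0$. Define $\kappa_0>0$ by $m_0(\kappa_0)=\rho$, and note that $2Q(\kappa_0)>\rho$.

**Lemma 1.** *(a) For fixed $\alpha$, $R$ is nondecreasing in $\tau$, while $R/\tau^2$ and $p$ are nonincreasing.*

*(b) Feasible pairs have $\tau>\sigma_o$. For tight pairs, $\tau$ is bounded uniformly in $n$.*

*(c) The infimum $D^*$ is attained at a tight pair.*

*Proof.* Let $r(u,\alpha)=E(\eta_\alpha(u+N)-u)^2$ and $q=P(|u+N|\le\alpha)$. Then $\partial_ur=2uq$ and $r\ge u^2q$, so $0\le u\,\partial_ur\le2r$. Also, $q$ decreases with $|u|$. Since $R/\tau^2$ is the average of $r(x_i/\tau,\alpha)$, this proves (a).

Gaussian integration by parts and Cauchy–Schwarz give $R\ge\tau^2p^2$. Inserting this in (6) yields
$$(\rho-p^2)(\tau^2-\sigma_o^2)\ge\sigma_s^2+(1-p)^2\sigma_o^2>0,$$
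so $\tau>\sigma_o$. Suppose that $\tau\to\infty$ along a sequence of tight pairs. Since $\|x\|^2/(n\tau^2)\to0$, both $R/\tau^2-m_0(\alpha)$ and $p-2Q(\alpha)$ tend to zero. Tightness forces $\alpha\to\kappa_0$, which contradicts $p\le\rho$. This proves (b).

For (c), integration by parts gives
$$r=1-q+\tfrac\alpha2\,\partial_\alpha r+uE\big[(u+N)\mathbf 1\{|u+N|\le\alpha\}\big].$$
The last term is nonnegative. Hence $R<\tau^2p$ implies $\partial_\alpha R<0$.

Feasible pairs exist, for example with $\alpha=\infty$ and $\tau$ large. Given one with $\tau=\tau_1$, minimize $R$ over the compact set of feasible pairs with $\tau\le\tau_1$, and choose a minimizer with least $\tau$. Suppose that (6) is strict there. If $p<\rho$, we can decrease $\tau$ without increasing $R$. If $p=\rho$, then $R<\tau^2p$, so increasing $\alpha$ decreases both $R$ and $p$. Both cases contradict the choice of the pair, which is therefore tight. Since the tight pairs form a compact set, (c) follows. □

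The link to the sampling matrix is Gordon's inequality [14] with its converse for convex problems [8].

**Lemma 2.** *Let $G\in\mathbb R^{m\times d}$, $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^d$ have independent standard Gaussian entries. For a bounded set $S\subset\mathbb R^d$ and $f:S\to\mathbb R\cup\{+\infty\}$, put*
$$X=\inf_{a\in S}\{\|Ga\|+f(a)\},\qquad Y=\inf_{a\in S}\{(\|\xi\|\|a\|+\langle\zeta,a\rangle)_++f(a)\}.$$
*Then $P(X<v)\le2P(Y\le v)$. If $S$ is compact and convex and $f$ is convex and lower semicontinuous, then also $P(X>v)\le2P(Y\ge v)$.*

The version in [8] has compact $S$ and continuous $f$. The first inequality extends by passing to finite subsets. The second extends by approximating $f$ from below by Lipschitz convex functions.

The next two lemmas concern an arbitrary closed proper convex penalty $J$, since Section 4 needs this generality. Write $w=w_o$, and let $\zeta\sim\mathcal N(0,I_n)$ be independent of $w$. For $t>0$, define
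$$h_t=\arg\min_h\Big\{\frac{\|h-w-t\zeta\|^2}{2t}+J(x+h)\Big\},\qquad R(t)=\frac{E\|h_t\|^2}{n},\qquad p(t)=\frac{E\langle h_t,\zeta\rangle}{nt}.$$
The vector $h_t$ is a 1-Lipschitz function of $w+t\zeta$. Integration by parts therefore gives $E\langle h_t,w\rangle=n\sigma_o^2p(t)$. Set $a(h)=(w-h,\sigma_s\sqrt n)\in\mathbb R^{n+1}$ and
$$g(t)=\frac{E\|a(h_t)\|^2}{nt^2}=\frac{R(t)+\sigma_s^2+(1-2p(t))\sigma_o^2}{t^2}.$$
This function is continuous. With $\tau^2=\sigma_o^2+t^2$, the equation $g(t)=\rho$ is exactly equality in (6).

**Lemma 3.** *Let $t<t'$, $p=p(t)$ and $p'=p(t')$. Then*
$$g(t)-g(t')\ge\sigma_s^2\Big(\frac1{t^2}-\frac1{t'^2}\Big)+\frac{t+t'}{t'-t}\Big[(p-p')^2+\sigma_o^2\Big(\frac{1-p}{t}-\frac{1-p'}{t'}\Big)^2\Big].$$

*Proof.* Put $z=(h_t-w)/t$, and define $z'$ likewise. We have $\zeta-z\in\partial J(x+h_t)$. Monotonicity of $\partial J$ gives $\langle z'-z,tz-t'z'\rangle\ge0$, which rearranges to
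$$(t'-t)(\|z\|^2-\|z'\|^2)\ge(t+t')\|z-z'\|^2.$$
Now $E\langle z,\zeta\rangle=np$ and $E\langle z,w\rangle=-n\sigma_o^2(1-p)/t$. The vectors $\zeta$ and $w$ are orthogonal in $L^2$. By Bessel's inequality, $E\|z-z'\|^2/n$ is at least the bracket in the statement. □

When $\sigma_o>0$ and $p<1$, the two squares in the bracket cannot both vanish. This supplies the curvature that would otherwise come from $\sigma_s$.

**Lemma 4.** *Fix $B,\gamma>0$. Suppose that $g(t)=\rho$, $p(t)\le\rho$ and $t\le B$. Let $b\in[1/B,1]$, with $b=1$ unless $p(t)=\rho$, and put*
$$F(h)=\sqrt n\,\|y-\Phi(x+h)\|+bJ(x+h).$$
*There is $\gamma'>0$ such that, w.h.p., every $h$ with $F(h)\le\inf F+\gamma'n$ satisfies*
$$\Big|\frac{\|h\|^2}n-R(t)\Big|\le\gamma,\qquad\Big|\frac{\|y-\Phi(x+h)\|}{\sqrt n}-t(\rho-p(t))\Big|\le\gamma. \tag{7}$$
*The constants do not depend on $J$, $x$, $t$ or $b$.*

*Proof.* Write $p=p(t)$ and $R=R(t)$. Cauchy–Schwarz gives
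$$\rho t^2\ge\sigma_s^2+(1-p)^2\sigma_o^2\ge(1-\rho)^2\sigma^2,$$
so $t$ is bounded below. Also $\sqrt R\le t+\sigma_o$. The identity
$$(1-p)\Big(\frac1t-\frac1{t'}\Big)=\Big(\frac{1-p}t-\frac{1-p'}{t'}\Big)+\frac{p-p'}{t'}$$
shows that, for $|t'-t|\le t/2$, the bracket in Lemma 3 is at least a constant times $\sigma_o^2(t'-t)^2$. Hence there is $c_0>0$ such that
$$g(t-s)\ge\rho+c_0s,\qquad g(t+s)\le\rho-c_0s\qquad(0<s\le t/2). \tag{8}$$
Fix a small $s$. Below, $\approx$ means equality w.h.p. up to $O(\gamma_1n)$, where the constant $\gamma_1\ll s^2$ is chosen last.

*Step 1: concentration.* Let $L(h)=\sqrt m\|a(h)\|+\langle\zeta,w-h\rangle$. Gaussian concentration for norms of Lipschitz maps, together with polarization, gives
$$\|h_t\|^2\approx nR,\qquad\|a(h_t)\|^2\approx mt^2,\qquad L(h_t)\approx nt(\rho-p).$$
The minimum value in the definition of $h_t$ is a function of $u=w+t\zeta$ with gradient $(u-h_t)/t$. This gradient is $O(\sqrt n)$ on the ball $\|u\|\le2\tau\sqrt n$, so the minimum value also concentrates. Subtracting $\|u-h_t\|^2/(2t)$, we get $J(x+h_t)\approx J_0$ for a deterministic $J_0$. Put $V=nt(\rho-p)+J_0$.

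*Step 2: the comparison problem.* Define
$$\psi(t')=\min_h\Big\{\frac{\|a(h)\|^2}{2t'}+\frac{mt'}2+\langle\zeta,w-h\rangle+J(x+h)\Big\}.$$
The expression in braces is jointly convex in $(h,t')$ and is minimized at $h_{t'}$. Thus $\psi$ is convex, and
$$\psi'(t')=\frac m2-\frac{\|a(h_{t'})\|^2}{2t'^2}.$$
By Step 1, $\psi(t)\approx V$ and $\psi'(t)\approx0$. By (8) and concentration, w.h.p. $\psi'(t+s)\ge c_0sn/4$ and $\psi'(t-s)\le-c_0sn/4$.

Let $\Lambda(h)=L(h)+J(x+h)$ and $T=\|a(h)\|/\sqrt m$. Then
$$\Lambda(h)\ge\psi(T),\qquad\Lambda(h)\ge\psi(t)+\frac{\|h-h_t\|^2-m(T-t)^2}{2t}. \tag{9}$$
The first bound takes $t'=T$, by a limit if $T=0$. The second uses strong convexity in $h$ at $t'=t$.

Let $\mathcal B$ be the ball $\|h\|\le(\sqrt R+1)\sqrt n$. The first bound in (9) and convexity of $\psi$ give $\Lambda\ge V-O(\gamma_1n)$ on $\mathcal B$. They also give $\Lambda(h)\ge V+c_0s^2n/5$ whenever $|T-t|\ge2s$.

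Now take $h\in\mathcal B$ with $\Lambda(h)\le V+c_0s^2n/6$. Then $|T-t|<2s$, and the second bound in (9) gives $\|h-h_t\|=O(s\sqrt n)$. Since $L$ is w.h.p. $O(\sqrt n)$-Lipschitz, it follows that
$$\big|\|h\|^2-nR\big|\le Csn,\qquad|J(x+h)-J_0|\le Csn. \tag{10}$$
Let $\mathcal G$ be the deterministic subset of $\mathcal B$ defined by (10). We have shown that w.h.p. $\Lambda>V+c_0s^2n/6$ on $\mathcal B\setminus\mathcal G$.

*Step 3: transfer.* We can write $\sqrt n(y-\Phi(x+h))=Ga(h)$, where $G$ is a standard Gaussian matrix independent of $w$. Apply Lemma 2 conditionally on $w$. Uniformly on $\mathcal B$, the comparison objective is $\approx L_++bJ$, and $L_++bJ\ge b\Lambda$. At $h_t$ this objective is $\approx bV$, because either $b=1$ or $p=\rho$. Therefore, w.h.p.,
$$\min_{\mathcal B}F\approx bV,\qquad\inf_{\mathcal B\setminus\mathcal G}F\ge bV+bc_0s^2n/7.$$

With $\gamma'=c_0s^2/(8B)$, every point of $\mathcal B$ at which $F\le\min_{\mathcal B}F+\gamma'n$ lies in $\mathcal G$. For small $s$, $\mathcal G$ avoids the boundary of $\mathcal B$. By convexity, $F$ exceeds this level everywhere outside $\mathcal B$. The first claim of (7) now follows from (10). The second follows from
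$$\|Ga(h)\|=F(h)-bJ(x+h)=nt(\rho-p)+O(sn). \qquad\square$$

We can now compare the two kinds of noise. Sparsity of $x$ is not required.

**Theorem 2.** *Under the assumptions of Section 1.1, fix $\gamma>0$.*

*(a) W.h.p., for every radius and every solution $x+h$ of (2), there is a tight pair for which (7) holds, with $t=\sqrt{\tau^2-\sigma_o^2}$.*

*(b) W.h.p., $|D-D^*|\le\gamma$.*

*(c) The values of $D^*$ in the two pure noise models satisfy*
$$(1-\rho)\,D_s^*\le D_o^*\le(1+\rho)\,D_s^*. \tag{11}$$
*If an optimal pair for sampling noise has $p\ge\rho/2$, then $D_o^*\le D_s^*$. If an optimal pair for observation noise has $p\le\rho/2$, then $D_o^*\ge D_s^*$.*

*Proof.* (a) W.h.p., $\|y\|=O(\sqrt n)$ and the singular values of $\Phi$ lie in $[\mu_0,3]$, where $\mu_0=(1-\sqrt\rho)/2$ [15]. Put
$$F_\mu(x')=\sqrt n\|y-\Phi x'\|+\mu\|x'\|_1.$$

We first show that each solution $\hat x$ of (2) minimizes $F_\mu$ for some $\mu\in[\mu_0,3\sqrt n]$. If $\hat x=0$, take $\mu=3\sqrt n$. Otherwise, Lagrange duality gives a unit vector $u$, which is a subgradient of $\|\cdot\|$ at the residual, such that $\sqrt n\,\Phi^Tu\in\mu\,\partial\|\hat x\|_1$. This includes the case $\epsilon=0$. Then $\mu=\sqrt n\|\Phi^Tu\|_\infty$, which is in the stated range.

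Next we show that Lemma 4 applies to each $F_\mu$ with $\mu\ge\mu_0$. Take $J=\kappa\|\cdot\|_1$, so that $x+h_t$ is a soft threshold at level $\alpha\tau=\kappa t$. By Lemma 3, $g$ is strictly decreasing. Its limit as $t\to0$ is infinite if $\sigma_s>0$ and is $1+\kappa^2$ otherwise. Its limit as $t\to\infty$ is $m_0(\kappa)$. For $\kappa>\kappa_0$, the equation $g(t)=\rho$ therefore has a unique root, which is continuous in $\kappa$.

As $\kappa\downarrow\kappa_0$, this root tends to infinity and $p\to2Q(\kappa_0)>\rho$. On the other hand, the entries of $\zeta-(h_t-w)/t$ have magnitude $\kappa$ on the support of $x+h_t$. At the root, this gives $\kappa\sqrt p\le1+\sqrt\rho\le2$.

Hence there is a least $\kappa\ge\mu$ with $\kappa>\kappa_0$ and $p\le\rho$. Either $\kappa=\mu$, or $p=\rho$ and $\kappa\le2/\sqrt\rho$. The corresponding pair is tight, and $t$ is bounded by Lemma 1(b). Lemma 4 thus applies with $b=\mu/\kappa$ and constants independent of $\mu$.

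Finally, cover $[\mu_0,3\sqrt n]$ by a geometric grid of ratio $1+\gamma_2$. If $\hat x$ minimizes $F_\mu$ and $\mu'$ is the next grid point, then
$$F_{\mu'}(\hat x)\le(1+\gamma_2)\min F_{\mu'}\le\min F_{\mu'}+\gamma_2\sqrt n\|y\|.$$
For a small constant $\gamma_2$, this is within the tolerance of Lemma 4. A union bound over the $O(\log n)$ grid points proves (a).

(b) Part (a) gives $D\ge D^*-\gamma$. For the reverse bound, take an optimal tight pair. If $\alpha=\infty$, a large radius gives $\hat x=0$, whose error is $D^*$. Otherwise apply Lemma 4 with $\kappa=\alpha\tau/t$ and $b=1$. Any minimizer of $F_\kappa$ solves (2) with the radius equal to its own residual, so $D\le D^*+\gamma$.

(c) Multiply $\tau^2$ by $c\ge1$ at fixed $\alpha$. By Lemma 1(a), $p$ does not increase, $R$ grows by a factor of at most $c$, and $\rho\tau^2-R$ grows by a factor of at least $c$. For $0\le p\le\rho$, we have
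$$1-\rho\le1+\rho-2p\le1+\rho.$$
Thus $c=1+\rho$ turns a pair feasible for sampling noise into one feasible for observation noise, and $c=1/(1-\rho)$ does the converse. This proves (11). In the last two assertions, the given pair is already feasible for the other model. □

### 3.1. Sharpness of the Constants

For a sparsity level $\Omega\in(0,1)$, define
$$M(\alpha)=\Omega(1+\alpha^2)+(1-\Omega)m_0(\alpha),\qquad\pi(\alpha)=\Omega+2(1-\Omega)Q(\alpha),$$
and let $\delta=\delta(\Omega)=\min_\alpha M(\alpha)$. This is the sampling rate above which noiseless $\ell_1$ recovery succeeds [5, 12]. It increases continuously from $0$ to $1$, and $\delta\sim2\Omega\ln(1/\Omega)$ as $\Omega\to0$.

**Theorem 3.** *Let $x$ have $k$ entries equal to $A$ and the rest zero. Suppose that $k/n\to\Omega$ and $\delta(\Omega)<\rho$. As $n,A\to\infty$,*
$$\frac{D_s^*}{\sigma^2}\to C_s=\frac{\delta}{\rho-\delta},\qquad\frac{D_o^*}{\sigma^2}\to C_o=\inf_{\alpha:\ M<\rho,\ \pi\le\rho}\frac{M\,(1+\rho-2\pi)}{\rho-M}. \tag{12}$$
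*Moreover,*
$$\max\Big\{1-\rho,\ 1+\rho-2\sqrt{\delta\,\tfrac{1+\rho}{1-\rho}}\Big\}\le\frac{C_o}{C_s}\le1+\rho-2\delta. \tag{13}$$
*For each $\rho\in(0,1)$, the ratio tends to $1-\rho$ as $\delta\uparrow\rho$, and to $1+\rho$ as $\Omega\downarrow0$. Neither constant in (11) can be improved.*

*Proof.* Uniformly for $(\alpha,\tau)$ in compact subsets of $[0,\infty)\times(0,\infty)$, we have $R/\tau^2\to M(\alpha)$ and $p\to\pi(\alpha)$. Write $\nu=\sigma_s^2+(1+\rho-2\pi)\sigma_o^2$.

If $M<\rho$ and $\pi<\rho$, every $\tau^2>\nu/(\rho-M)$ is eventually feasible. Hence $\limsup D^*\le M\nu/(\rho-M)$. The case $\pi=\rho$ follows by increasing $\alpha$ slightly.

Conversely, consider optimal tight pairs. Their values of $R$ are bounded, so by tightness $\tau$ is bounded above and below. Then $\alpha$ is bounded too, since $r(u,\alpha)\to\infty$ when $u,\alpha\to\infty$. Every limit point satisfies $\pi\le\rho$ and $\tau^2(\rho-M)=\nu>0$. Thus $D^*$ tends to the infimum of $M\nu/(\rho-M)$ over the set in (12).

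Differentiation gives $M-\pi=\alpha M'/2$. At the minimizer of $M$, therefore, $\pi=M=\delta$. This gives the value of $C_s$ and the upper bound in (13).

For the lower bound, the quantity minimized in (12) is at least $C_s(M/\delta)(1+\rho-2\pi)$, which is at least $(1-\rho)C_s$. If $M\ge\delta(1+\rho)/(1-\rho)$, it is at least $(1+\rho)C_s$. In the remaining case, use $\pi\le\sqrt M$. □

### 3.2. Interpretation of the Results

Up to normalization, $C_s$ is the noise sensitivity found in [5]. Equation (25) of [1] proposes the heuristic ratio $\Omega/C_s+1-\Omega$. This tends to $1-\Omega$ at the recovery threshold and to $1$ as $\Omega\to0$, whereas the true limits are $1-\rho$ and $1+\rho$. Our results do not contradict Theorem 2 of [1], which compares two upper bounds.

The heuristic does have the right form. Replacing $\Omega$ by $\delta$ turns it into $1+\rho-2\delta$, the upper bound in (13). This is also the limit of (4) for the $\ell_1$ descent cone, whose intrinsic volumes concentrate near $j=n\delta$ [12]. What matters is the number of coordinates that the program fits, which is larger than the true support.

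By (13), observation noise is milder at high SNR whenever $\delta<\rho<2\delta$. The simulations in [1] used rates in this band. Three representative values of $(\Omega,\rho,2\delta)$ there are approximately $(0.05,0.35,0.41)$, $(0.15,0.75,0.86)$ and $(0.25,0.995,1.17)$. Outside the band, the reversal appears at moderate sparsity. Numerical evaluation of (12) at $\rho=1/2$ and $\Omega=0.01$ gives $C_o/C_s\approx1.37$.

## 4. RECOVERY WITH OTHER CONVEX PENALTIES

One might try to remove the factor $1+\rho$ by replacing the $\ell_1$ norm. Consider the program
$$\min_{x'}\ \|y-\Phi x'\|+J(x'), \tag{14}$$
where $J$ is deterministic, closed, proper, convex, and invariant under permutations of the coordinates. This includes least squares over any permutation-invariant closed convex set. The penalty may depend on the dimensions, the noise level, and the sparsity and amplitude of the signal.

**Theorem 4.** *Fix $\rho\in(0,1)$ and $\gamma\in(0,1/2)$, and put $\Delta=(2\sigma^2/\rho)\,\Omega\ln(1/\Omega)$. For every sufficiently small fixed $\Omega$, the following hold with $k=\lfloor\Omega n\rfloor$.*

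*(a) Under sampling noise, let $x$ be $k$-sparse with bounded power. W.h.p., every solution of (2) with $\epsilon=\|w_s\|$ has error at most $(1+\gamma)\Delta$.*

*(b) Under observation noise, let $x$ have $k$ entries equal to $A$ and the rest zero, where $\Omega A^2=(1-\gamma)(1+\rho)\Delta$. For each $J$ as above, w.h.p. every minimizer of (14) has error at least*
$$(1-2\gamma)(1+\rho)\Delta.$$
*The same bound holds w.h.p. for all solutions of (2) at all radii.*

Part (a) uses the radius prescribed in equation (13) of [1], with no further tuning. On the signals of part (b), that program under sampling noise outperforms every program (14) under observation noise, by a factor approaching $1+\rho$. The lower bound is specific to the Euclidean residual. As noted after Theorem 1, whitening removes the effect in the conic setting.

*Proof of Theorem 4.* (a) In this part, $o(1)$ denotes a term that can be made arbitrarily small w.h.p. for fixed $\Omega$. The residual of a solution has norm $\min\{\|w_s\|,\|y\|\}=\sqrt n(\sigma\sqrt\rho+o(1))$. Take the tight pair supplied by Theorem 2(a), and put $\bar M=R/\tau^2$. Then
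$$\tau^2(\rho-\bar M)=\sigma^2,\qquad\tau^2(\rho-p)^2=\rho\sigma^2+o(1).$$
It follows that $\bar M=2p-p^2/\rho+o(1)$, so $p-o(1)\le\bar M\le2p+o(1)$. Sparsity gives
$$2Q(\alpha)\le p\le\Omega+2Q(\alpha),\qquad\bar M\le\Omega(1+\alpha^2)+m_0(\alpha).$$

Let $\alpha_1^2=2\ln(1/\Omega)$. If $\alpha\ge\alpha_1$, then $\bar M\le4\Omega+o(1)$. Otherwise,
$$2Q(\alpha)-m_0(\alpha)\le\Omega(1+\alpha_1^2)+o(1).$$
The left side is positive and continuous for $\alpha>0$, and the bound $2Q(\alpha)\le\rho$ keeps $\alpha$ away from zero. Hence $\alpha\to\infty$ as $\Omega\to0$. Since $m_0(\alpha)/Q(\alpha)\to0$, the same inequality shows that $m_0(\alpha)$ is negligible compared with $\Omega\alpha_1^2$.

In both cases, $\bar M\le(1+\gamma/2)\Omega\alpha_1^2$ for small $\Omega$. The claim follows from $R=\sigma^2\bar M/(\rho-\bar M)$.

(b) We begin with a denoising bound, based on the standard prior with one spike per block [16]. Let $\tau_0^2=(1-\gamma/2)(1+\rho)\sigma^2/\rho$. We claim that, for small $\Omega$ and large $n$, every permutation-equivariant map $\eta$ satisfies
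$$\frac1nE\|\eta(x+\tau N)-x\|^2\ge(1-\tfrac32\gamma)(1+\rho)\Delta\qquad(\tau\ge\tau_0). \tag{15}$$

The left side is the same for all permutations of $x$. It is therefore at least the Bayes risk when each of $k$ disjoint blocks of length $\ell=\lfloor1/\Omega\rfloor$ contains one uniformly placed entry $A$. That risk is $(k/n)A^2(1-E\omega)$, where $\omega$ is the posterior probability of the true position within a block.

If $Z$ other positions in the block have larger observed values than the true one, then $\omega\le1/(1+Z)$. We have
$$\frac{A^2}{\tau^2}\le\frac{1-\gamma}{1-\gamma/2}\cdot2\ln(1/\Omega).$$
So for every fixed $v$, $\ell\,Q(A/\tau+v)\to\infty$ as $\Omega\to0$, uniformly in $\tau\ge\tau_0$. Thus $Z\to\infty$ in probability and $E\omega\to0$, which proves (15).

Next put $\lambda=\gamma\rho/4$, and take $\Omega$ so small that $(1+\rho)\Delta<\lambda^2\sigma^2$. For any penalty, if $g(t)=\rho$ and $R(t)\le\lambda^2\sigma^2$, then
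$$\rho t^2=\frac1nE\|h_t-w\|^2\ge(1-\lambda)^2\sigma^2,\qquad\text{so that}\qquad\tau^2=\sigma^2+t^2\ge\tau_0^2. \tag{16}$$
Every tight pair therefore has $R>\lambda^2\sigma^2$ or obeys (15). By Theorem 2(a), this proves the assertion about (2).

For (14), rescale $J$ to match the objective in Lemma 4. Let $\tilde J$ equal $J$ on the ball $\|x'-x\|\le\lambda\sigma\sqrt n$ and $+\infty$ elsewhere. Minimizers of (14) outside this ball already satisfy the bound, and those inside also minimize the program with $\tilde J$. We may therefore assume that $\tilde J$ is proper. A tilde will mark the quantities defined from it.

Since $\|\tilde h_t\|\le\lambda\sigma\sqrt n$, we have
$$(1-\lambda)^2\sigma^2\le t^2\tilde g(t)\le(1+\lambda)^2\sigma^2.$$
By continuity, $\tilde g(t)=\rho$ for some $t\le2\sigma/\sqrt\rho$. At this root, $\tilde p\le\sqrt{\tilde R}/\tau\le\lambda<\rho$. By Lemma 4, w.h.p. every minimizer of the restricted program has error arbitrarily close to $\tilde R$.

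It remains to bound $\tilde R$. Whenever $\|\tilde h_t\|<\lambda\sigma\sqrt n$, convexity gives $\tilde h_t=h_t$. Hence $\|\tilde h_t\|\ge\min\{\|h_t\|,\lambda\sigma\sqrt n\}$. The variance of $\|h_t\|$ is at most $\tau^2$, so
$$\tilde R\ge\min\{R(t),\lambda^2\sigma^2\}-O(n^{-1/2}).$$
The vector $x+h_t$ is obtained by applying the proximal map of $tJ$ to $x+\tau N$, and this map is permutation equivariant. By (16) applied to $\tilde J$, we have $\tau\ge\tau_0$. Thus (15) bounds $R(t)$ from below, and the result follows. □
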